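\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip,algorithm,algpseudocode,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tO}{\widetilde{O}}

\title{How Much Corruption Does a Bandit Learner Perceive?\\ Tight Per-Round Feasibility in Constrained MABs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider \emph{multi-armed bandits} (MABs) with adversarial losses and unknown constraints whose means are corrupted by an unknown amount $C$. With full feedback, a learner can keep the violation of \emph{each} strategy it plays at $\tO(1/\sqrt t+C/t)$, and pay only $\tO(\sqrt T)$ regret on uncorrupted instances, however small the Slater margin is. We determine what replaces this guarantee under bandit feedback. At the same regret and with no margin, the optimal violation in the late rounds is
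\[
\widetilde\Theta\big(T^{-3/8}+C^{1/3}T^{-1/2}+C/T\big).
\]
Hence bandit feedback amplifies corruption polynomially: a budget of $\sqrt T$ acts like a budget of $T^{2/3}$. More generally, we find the trade-off between regret and per-round violation as a function of the number of arms, the corruption and the margin. A single algorithm, which knows neither the corruption nor the margin, attains it for all corruption levels at once. The only exception is an explicit window of margins. There we prove that no algorithm can do so unaided, and ours does if it is given a maximum-margin strategy. For a constant margin the amplification disappears.
\end{abstract}

\section{Introduction}

In a constrained MAB problem, a learner competes with the best feasible distribution over arms while it is still finding out which distributions are feasible. If the constraints may change arbitrarily, regret and violation cannot both be sublinear~\citep{mannor}. A natural response is to measure how far the constraints are from being stationary, through a \emph{corruption} level $C$, and to let the guarantees depend on it.

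\citet{source} carry out this program for adversarial losses and unknown $C$. Under full feedback they obtain $\tO(\sqrt T+C)$ regret and positive violation. Under bandit feedback their regret becomes $\tO(\sqrt T+C\sqrt T)$. They conjecture a polynomial gap between the two feedback models at $C=\Theta(\sqrt T)$, and they suggest a mechanism for it. Adversarial losses force the learner to sample an arm unevenly over time, so the corruption it \emph{perceives} may exceed the corruption actually injected.

Their full-feedback analysis proves more than a cumulative bound. It shows that the strategy played in round $t$ is itself feasible up to $\tO(1/\sqrt t+C/t)$. This is the relevant guarantee when each round serves a different user, or when the current strategy may be audited at any time. It also exposes the error of the learner's estimates directly, whereas a cumulative bound can hide long stretches of badly infeasible play. We therefore ask:

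\begin{center}
\fbox{\parbox{0.9\linewidth}{\centering\emph{Under bandit feedback, how close to feasible can every played strategy be, given the regret that the learner accepts and a corruption level that it does not know?}}}
\end{center}

We answer this question with matching upper and lower bounds.

\subsection{Original Contribution}

Let $K$ be the number of arms, $R$ the regret accepted on uncorrupted instances, and $\rho\ge0$ the Slater margin. The answer is governed by a rate $\cE_R$ (Definition~\ref{def:rate}) that satisfies
\begin{equation}\label{eq:closed}
\cE_R(t,C,\rho)\asymp\sqrt{\frac Kt}+\frac Ct+\min\left\{\Big(\frac{K^2}{tR}\Big)^{\frac14}+\Big(\frac{KC}{tR}\Big)^{\frac13},\ \Big(\frac{K^2}{\rho tR}\Big)^{\frac13}+\Big(\frac{KC}{\rho tR}\Big)^{\frac12}\right\}.
\end{equation}
The first two terms are the estimation error of a learner that samples all arms uniformly. The last one is the price of minimizing regret at the same time.

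\paragraph{Upper bound} In Section~\ref{sec:upper} we give an algorithm whose violation in every round $t$ is $\tO(\cE_R(t,C,\rho))$. Its regret is $\tO(R)$ without corruption, and $\tO(R+C/\rho)$ for every $C$ once $\rho\ge2\sqrt{K/R}$. It knows neither $C$ nor $\rho$, and it needs no feasible strategy to start from. Margins in the window $(K^2/TR)^{1/4}<\rho<2\sqrt{K/R}$ are treated as zero, unless a strategy with margin $\rho$ is supplied.

\paragraph{Lower bounds} In Section~\ref{sec:lower} we show that the last term of~\eqref{eq:closed} is unavoidable whenever it dominates. This holds even for a learner that is told $C$, $\rho$ and a maximum-margin arm. We also show that the excluded window is real. Polynomially far inside it, no unaided algorithm attains $\cE_R$ for all $C$, already for four arms.

\begin{table}[h]\centering
\begin{tabular}{lll}
\toprule
Setting & Violation in rounds $t>T/2$ & At $C=\sqrt T$\\\midrule
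Full feedback, any margin~\citep{source} & $T^{-1/2}+C/T$ & $T^{-1/2}$\\
Bandit feedback, constant margin (this paper) & $T^{-1/2}+C/T$ & $T^{-1/2}$\\
Bandit feedback, $\rho\le T^{-3/8}$ (this paper, tight) & $T^{-3/8}+C^{1/3}T^{-1/2}+C/T$ & $T^{-1/3}$\\\bottomrule
\end{tabular}
\caption{Per-round violation at uncorrupted regret $\tO(\sqrt T)$, omitting $K$ and logarithms.}
\end{table}

\paragraph{Comparison with the state-of-the-art}
\begin{itemize}
\item \citet{source} conjecture their gap for cumulative violation. We prove a gap of the predicted form for per-round violation and small margins. At $C=\sqrt T$, the best common bound on the regret and on $t$ times the violation in round $t$ is $\widetilde\Theta(T^{5/8})$, against $\tO(\sqrt T)$ under full feedback. For a constant margin we rule out a polynomial gap in both metrics. In particular, their bandit regret improves to $\tO(\sqrt T+C)$.
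\item \citet{taming} obtain cumulative $\tO(\sqrt T+C)$ bounds under bandit feedback, but their $C$ also counts changes in the losses. Ours does not.
\item For adversarial losses and uncorrupted constraints, optimistic algorithms have $\tO(\sqrt T)$ regret with cumulative guarantees~\citep{bernasconi,hard}. Exact feasibility in every round costs $\Omega(\sqrt T/\rho)$ regret~\citep{hard,zuostradi}. Our rate interpolates between these regimes and extends to corrupted constraints.
\end{itemize}
Appendix~\ref{app:related} discusses further work and the origin of our tools.

\section{Preliminaries}

We use the model of~\citet{source}. There are $T$ rounds, $K$ arms with $2\le K\le T$, and $m$ constraints. We write $\Delta_K$ for the simplex and $[x]^+=\max\{x,0\}$. Round $t$ proceeds as follows.
\begin{enumerate}
\item Knowing the past, the adversary picks the law of a loss vector $\ell_t\in[0,1]^K$ and of constraint vectors $g_{t,i}\in[-1,1]^K$, $i\in[m]$. Their means are $\bar\ell_t$ and $\bar g_{t,i}$.
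\item The learner picks $x_t\in\Delta_K$ and draws $a_t\sim x_t$, independently of these vectors given the past.
\item The learner observes only $\ell_t(a_t)$ and $g_{t,i}(a_t)$ for $i\in[m]$.
\end{enumerate}
Let $\I_t(a)=\I\{a_t=a\}$, and let $\E_t$ denote expectation over the draws of round $t$ given everything before them. The corruption is
\[
C=\max_{i\in[m]}\ \min_{g\in[-1,1]^K}\ \sum_{t=1}^T\|\bar g_{t,i}-g\|_1 .
\]
By the triangle inequality, the average constraints $g_i=\frac1T\sum_t\bar g_{t,i}$ satisfy
\begin{equation}\label{eq:avg}
\sum_{t=1}^T\|\bar g_{t,i}-g_i\|_1\le2C .
\end{equation}

\subsection{Performance Metrics}

Put $G(x)=\max_i g_i^\top x$, and call $x\in\Delta_K$ \emph{feasible} if $G(x)\le0$. Our only assumption is that a feasible strategy exists. The \emph{margin} is $\rho=-\min_{x\in\Delta_K}G(x)\in[0,1]$, and $x^\diamond$ denotes a minimizer. This margin is at least as large as those of~\citet{source}, which require slack in every round.

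Let $x^*$ minimize $\sum_t\bar\ell_t^\top x$ over feasible strategies. The \emph{regret} and the \emph{per-round violation} are
\[
R_T=\sum_{t=1}^T\big(\ell_t(a_t)-\bar\ell_t^\top x^*\big),\qquad v_t=[G(x_t)]^+ .
\]
Thus $v_t$ refers to the same constraints that define the benchmark. No per-round guarantee is possible for $\bar g_{t,i}$ itself, since $O(K)$ corruption suffices to change it arbitrarily. By~\eqref{eq:avg}, the usual positive violation obeys
\[
V_T:=\max_i\sum_t[\bar g_{t,i}^\top x_t]^+\le\sum_tv_t+2C .
\]
Given a confidence level $\delta\in(0,1)$, we set $J=\lceil\log_2T\rceil+4$ and $\iota=J+\ln(4mKJT/\delta)$. The notation $O(\cdot)$ hides absolute constants, and $\tO(\cdot)$ also hides powers of $\iota$.

\section{Warm-Up: Why Corruption Is Amplified}\label{sec:warm}

We begin with an informal account of the rate. Suppose that many arms fall behind the leader by a total of $D$ during the first $T/2$ rounds. A learner with regret $R$ can pull each of them about $TR/(KD)$ times. It therefore knows their constraints to accuracy $\xi\approx\sqrt{KD/(TR)}$. These samples are few, but they are spread over many rounds, so they are expensive to corrupt.

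Now let these arms become the best ones for $L$ rounds. The learner can hedge against an error $\xi$ by putting weight $\xi/(\rho+\xi)$ on $x^\diamond$. Its lead $D$ pays for this only while $L\xi/(\rho+\xi)\lesssim D$. So it must stop hedging when $\xi(\rho+\xi)\approx KL/(TR)$. By then it has fresh samples, but they come from only $L$ rounds and have error $\sqrt{K/L}+C/L$. The adversary chooses $D$ and $L$ so that the old and the fresh estimates are equally poor. One error increases in $L$ and the other decreases, so their common value is of the order of the minimum of their sum.

\begin{definition}\label{def:rate}
Let $\omega(X,\rho)=\min\{\sqrt X,X/\rho\}$, with $\omega(X,0)=\sqrt X$. We define
\[
\cE_R(t,C,\rho)=\min_{0<L\le t}\left\{\sqrt{\frac KL}+\frac CL+\omega\Big(\frac{KL}{tR},\rho\Big)\right\}.
\]
\end{definition}

The best $L$ depends on $C$. A learner that does not know $C$ must be protected at all scales $L$ at once.

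\subsection{Confidence Bounds at Every Scale}

Fix an arm $a$ and a level $\lambda\in\{1,\frac12,\dots,2^{-(J-1)}\}$. Let $s_1<s_2<\cdots$ be the rounds with $x_s(a)\ge\lambda$, whether or not $a$ was drawn. Define
\[
U^L_{t,i}(a)=\min\left\{1,\ \min_{\lambda,M}\left[\frac1M\sum_{j=1}^M\frac{g_{s_j,i}(a)\,\I_{s_j}(a)}{x_{s_j}(a)}+2\sqrt{\frac{\iota}{\lambda M}}\right]\right\}.
\]
The inner minimum is over levels $\lambda$ and integers $M\ge L$ with $\lambda M\ge\iota$ and $s_M<t$. It equals $+\infty$ if there is no such pair. So $U^L_{t,i}(a)$ is the best upper bound supported by at least $L$ rounds. We also write
\[
f^L_t(x)=\max_{i\in[m]}\sum_aU^L_{t,i}(a)\,x(a).
\]
On $\Delta_K$, this convex function is non-increasing in $t$ and non-decreasing in $L$. It does not involve $C$.

\begin{lemma}\label{lem:ucb}
With probability at least $1-\delta/2$, the following hold for all $t,i,a$ and $L\ge1$.
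\begin{enumerate}
\item[(i)] $U^L_{t,i}(a)\ge g_i(a)-2C/L$.
\item[(ii)] If $M\ge L$ and at least $M$ rounds $s<t$ have $x_s(a)\ge q>0$, then $U^L_{t,i}(a)\le g_i(a)+6\sqrt{\iota/(qM)}+2C/M$.
\end{enumerate}
\end{lemma}

\section{Learning With Unknown Corruption by Paying for Pessimism}\label{sec:upper}

The algorithm takes a target regret $R\in[\sqrt{KT},T]$. It also accepts a nominal budget $C_0\ge0$, up to which corruption is to cost no regret. The default is $C_0=0$, and we never assume that $C\le C_0$.

\subsection{Algorithm}

Epoch $k\ge0$ consists of $J$ stages of $N_k=2^kK$ rounds, so its length is $n_k=JN_k$. Epoch $0$ plays uniformly. In epoch $k\ge1$ we drop the index and set
\[
\gamma=\frac1{4\sqrt{Kn}},\qquad r=\min\Big\{1,\frac Rn\Big\},\qquad\beta=\gamma+\frac rK,\qquad\kappa_j=2^{j-J-2},\qquad b_j=24\sqrt{\frac{K\iota}{\kappa_jN}}\quad(j\in[J]).
\]
The epoch starts with an \emph{anchor} $z\in\Delta_K$ and an estimate $\hat\rho\ge0$ of its margin. With $A=2^{14}\iota^3$, each \emph{scale} $L\in\{K,2K,4K,\dots,N/2\}$ has a tolerance and a slack
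\[
\tau_L=A\left(\sqrt{\frac KL}+\frac{C_0}L+\omega\Big(\frac{KL}{nR},\hat\rho\Big)\right),\qquad\sigma_L=\hat\rho+\tau_L .
\]
The \emph{penalty} in round $t$ is the convex function
\[
P_t(y)=\max_L\frac{[f^L_t(y)-\tau_L\psi(y)]^+}{\sigma_L},\qquad\text{where}\quad\psi(y)=1+\frac1K\sum_a\ln\Big(1+\frac{y(a)}\gamma\Big).
\]
It measures how much of the anchor should be mixed with $y$ to meet the tolerances of all scales. We write $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence.

\begin{algorithm}[h]
\caption{Multi-Scale Constrained OMD}\label{alg}
\begin{algorithmic}[1]
\Require $T$, $K$, $\delta$, $R$, $C_0$ \Comment{$t$ is the next round to be played; stop after round $T$}
\State Play uniformly for $n_0$ rounds. Set $z\gets$ uniform and $\hat\rho\gets0$
\For{epoch $k=1,2,\dots$}
 \State Set $w_t\gets$ uniform, empty the reserve, and turn the search on
 \For{stage $j=1,\dots,J$}
  \State $\kappa\gets\kappa_j$ if the search is on, and $\kappa\gets0$ otherwise
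  \State $p_j\gets\argmin_{p\in\Delta_K}\{f^N_t(p)-\frac{b_j}K\sum_a\ln p(a)\}$
  \For{$N$ rounds}
   \State $y_t\gets\argmin_{y\in\Delta_K}\{24\gamma P_t(y)+D(y\|w_t)\}$ \Comment{Proposal}
   \State $\pi_t\gets P_t(y_t)$, \ $\theta_t\gets1/(1+\pi_t)$, \ $\tilde y_t\gets\theta_ty_t+(1-\theta_t)z$ \Comment{Correction}
   \State If $\pi_t\le1/3$, store $\tilde y_t$ as the reserve
   \State Play $x_t\gets(1-\kappa-K\gamma)\tilde y_t+\kappa p_j+\gamma\mathbf 1$
   \State $w_{t+1}(a)\propto y_t(a)\exp\big(-\gamma\,(\theta_t\ell_t(a)\I_t(a)-\beta)/x_t(a)\big)$
  \EndFor
  \State If $b_j\le\sqrt{K/R}$ and the reserve is not empty, turn the search off
 \EndFor
 \State $z\gets\argmin_{x\in\Delta_K}f^N_t(x)$, \ $\hat\rho\gets[-f^N_t(z)]^+$
 \State If $\hat\rho=0$ and the reserve is not empty, replace $z$ by the reserve
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} has three components. Online mirror descent (OMD) proposes $y_t$, using the penalty and an exploration bonus $\beta/x_t(a)$. The correction moves the proposal toward the anchor. A search, whose rate doubles from stage to stage, looks for the next anchor. If it certifies no margin, a lightly corrected proposal (the \emph{reserve}) takes that role. All the optimization problems involved are convex.

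\subsection{Analysis and Theoretical Guarantees}

Let $\rho_*=\rho$ if $\rho\ge2\sqrt{K/R}$, and $\rho_*=0$ otherwise. We also consider the \emph{aided} variant, which is given $x^\diamond$ and $\rho$ and uses $(z,\hat\rho)=(x^\diamond,\rho)$ in every epoch. For this variant, $\rho_*=\rho$ always.

\begin{theorem}\label{thm:regret}
With probability at least $1-\delta$, Algorithm~\ref{alg} attains
\[
R_T=O\left(\iota^2R+\iota^3\,\frac{C\cdot\I\{C>C_0\}}{\rho_*+\cE_R(T,C_0,0)}\right).
\]
\end{theorem}

The difficulty is that the penalty is pessimistic, so it also charges $x^*$. It does so only to the extent that the arms of $x^*$ have been sampled rarely. But then the bonus has already given the learner a large \emph{negative} regret against $x^*$. We show that the negative regret of each epoch pays for the penalty of the next, at all scales together. What remains is the bias due to corruption. After an arm has been played $M$ times with roughly its current probability, this bias is $O(C/M)$, and it sums to $\tO(C)$.

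\begin{theorem}\label{thm:violation}
On the same event, Algorithm~\ref{alg} attains
\[
v_t=O\big(\iota^5\,\cE_R(t,\max\{C,C_0\},\rho_*)\big)\qquad\text{for all }t\in[T].
\]
\end{theorem}

If $\rho\le(K^2/TR)^{1/4}$, then $\cE_R(t,C,0)\le2\cE_R(t,C,\rho)$ by Lemma~\ref{lem:rate}. So replacing $\rho$ by $\rho_*$ matters only inside the window described in the introduction. At the optimal regret, we obtain the following.

\begin{corollary}\label{cor:opt}
Let $R=\sqrt{KT}$ and $C_0=0$. With probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] For every $\rho\ge0$, we have $v_t=\tO\big((K/t)^{3/8}+K^{1/6}C^{1/3}/\sqrt t+C/t\big)$ for all $t$. If $C=0$, then $R_T=\tO(\sqrt{KT})$.
\item[(ii)] If $\rho\ge2(K/T)^{1/4}$, then for every $C$ and all $t$,
\[
R_T=\tO\Big(\sqrt{KT}+\frac C\rho\Big),\qquad v_t=\tO\Big(\frac1\rho\sqrt{\frac Kt}+\frac Ct\Big),\qquad V_T=\tO\Big(\frac{\sqrt{KT}}\rho+C\Big).
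\]
\end{enumerate}
\end{corollary}

Part~(i) follows from~\eqref{eq:closed} and $R\ge\sqrt{Kt}$. Part~(ii) follows by taking $L=t$ in Definition~\ref{def:rate} and summing over $t$.

\section{Lower Bounds for the Bandit Case}\label{sec:lower}

The hard instances have one constraint, deterministic losses and an oblivious adversary.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $R\ge K$, $C\ge0$ and $\rho\in[0,1]$. Suppose that, on instances with margin $\rho$, a learner satisfies
\begin{itemize}
\item $\E[R_T]\le R$ whenever there is no corruption, and
\item $\E[v_t]\le\epsilon$ for all $t>T/2$ whenever the corruption is at most $C$.
\end{itemize}
Then $\epsilon+\sqrt{K/T}+C/T\ge c_0\,\cE_R(T,C,\rho)$. This holds even if the learner is told $C$, $\rho$ and an arm with margin $\rho$.
\end{theorem}

Theorems~\ref{thm:regret} and~\ref{thm:violation} with $\delta=1/T$ match this bound up to logarithms. Thus, outside the window, either Algorithm~\ref{alg} has the uniform-sampling rate $\tO(\sqrt{K/T}+C/T)$, or no learner does better, even one tuned to the true $C$.

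To compare with the conjecture of~\citet{source}, we put regret and violation on the same scale.

\begin{corollary}\label{cor:balanced}
Fix $K$ and $m$, and let $C=o(T^{2/3})$. Consider the least $B$ such that some learner has $\E[R_T]\le B$ and $\E[v_t]\le B/t$ for all $t$, on every feasible instance with corruption at most $C$. Then
\[
B=\widetilde\Theta\big(T^{3/5}+C^{1/4}\sqrt T\big).
\]
\end{corollary}

Under full feedback, the known-$C$ algorithm of~\citet[Section~3.1]{source} gives $B=\tO(\sqrt T+C)$. At $C=\sqrt T$ the two rates are $T^{5/8}$ and $T^{1/2}$.

We now turn to the window. A margin below $R^{-1/2}$ is too small to be located in advance. The learner can then hedge only with an arm whose safety rests on recent samples. This protects it against a small corruption but exposes it to a larger one.

\begin{theorem}\label{thm:window}
Let $K=4$, $R\in[\sqrt{KT},T]$, $\Lambda\ge40$, and $\Lambda^3(TR)^{-1/4}\le\rho\le\Lambda^{-3}R^{-1/2}$. Suppose that a learner, which may know $\rho$ but is not given $x^\diamond$, has $\E[R_T]\le R$ on all uncorrupted instances with margin $\rho$. Then there are an instance with margin $\rho$ and some corruption $C$, and a round $t>T/2$, such that
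\[
\E[v_t]=\Omega\big(\Lambda\cdot\cE_R(T,C,\rho)\big).
\]
\end{theorem}

\section{Open Problem: Inside the Window}

Theorem~\ref{thm:window} shows that, for intermediate margins and without aid, the bounds $\cE_R$ for different corruption levels cannot all be met. We do not know which violation profiles are attainable there. We also have not shown that the corruption term of Theorem~\ref{thm:regret} is optimal, and we have not optimized logarithmic factors. Finally, our confidence bounds use the exact probability of playing each arm. Extending them to Markov decision processes with unknown transitions would require a substitute for it.

\appendix

\section{Related Works}\label{app:related}

\paragraph{Feasibility of individual strategies} Mixing with a strictly feasible baseline is standard under hard constraints~\citep{liu,hard}. \citet{zuostradi} show how to improve the baseline safely while learning. Our correction and search play the same roles, but they must work with corrupted estimates and possibly no margin. Last-iterate guarantees for constrained reinforcement learning~\citep{muller,flexdome} assume stationary losses, stationary constraints and Slater's condition.

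\paragraph{Corruption-robust online learning} That randomly subsampled feedback dilutes corruption goes back to~\citet{lykouris}. \citet{gupta} explore in epochs at gap-dependent rates, and our search is a relative of their scheme, written with a log-barrier as in~\citet{foster}. \citet{jin} group rounds by the dyadic size of the visit probability to amortize a known corruption budget. We use such groups to build estimators and to count penalties.

\paragraph{Negative regret} The bonus $\beta/x_t(a)$ comes from Exp3.P~\citep{auer}. Negative regret terms pay for the instability of base algorithms in~\citet{corral} and~\citet{foster}, and for extra exploration in~\citet{qian}. Here they pay for pessimism about the constraints. Keeping the penalty inside the mirror step follows composite mirror descent~\citep{duchi}.

\section{Omitted Proofs of Section~\ref{sec:warm}}

We use a standard inequality. Let $\nu>0$ be fixed and let $X_t$ be adapted with $\nu X_t\le1$. With probability at least $1-e^{-\iota}$,
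\begin{equation}\label{eq:conc}
\sum_{t}(X_t-\E_tX_t)\le\nu\sum_t\E_tX_t^2+\frac\iota\nu .
\end{equation}
Indeed, $e^x\le1+x+x^2$ for $x\le1$, so $\exp\sum_{s\le t}(\nu X_s-\nu\E_sX_s-\nu^2\E_sX_s^2)$ is a supermartingale.

\begin{proof}[Proof of Lemma~\ref{lem:ucb}]
Fix $i,a,\lambda$ and $M\le T$ with $\lambda M\ge\iota$. Let $X_s=\pm g_{s,i}(a)\I_s(a)/x_s(a)$ for $s\in\{s_1,\dots,s_M\}$, and $X_s=0$ otherwise. Membership in this set is decided before the draws of round $s$. We have $|X_s|\le1/\lambda$ and $\sum_s\E_sX_s^2\le M/\lambda$.

Apply~\eqref{eq:conc} with $\nu=\sqrt{\iota\lambda/M}\le\lambda$, and take a union bound over at most $2mKJT$ events. Together with~\eqref{eq:avg}, this shows that every average in the definition of $U^L_{t,i}(a)$ lies within $2\sqrt{\iota/(\lambda M)}+2C/M$ of $g_i(a)$. Part~(i) follows.

For~(ii), we may round $M$ up to an integer. If $qM<9\iota$, the claim holds because $U^L_{t,i}(a)\le1\le g_i(a)+2$. Otherwise $q\ge1/T$, so there is a level $\lambda\in(q/2,q]$. The pair $(\lambda,M)$ is admissible and gives $U^L_{t,i}(a)\le g_i(a)+4\sqrt{2\iota/(qM)}+2C/M$.
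\end{proof}

\begin{lemma}\label{lem:rate}
The following hold.
\begin{enumerate}
\item[(i)] $\cE_R(t,C,\rho)\ge\sqrt{K/t}+C/t$. Moreover, $\cE_R$ is non-increasing in $t$, and $t\,\cE_R$ is non-decreasing in $t$.
\item[(ii)] $\sqrt X\le\rho+\omega(X,\rho)$.
\item[(iii)] If $\rho\le\rho_-:=(K^2/TR)^{1/4}$ and $t\le T$, then $\cE_R(t,C,0)\le2\cE_R(t,C,\rho)$.
\item[(iv)] Equation~\eqref{eq:closed} holds up to absolute constants.
\end{enumerate}
\end{lemma}
\begin{proof}
The first two claims of~(i) are immediate, and the third follows by scaling $L$ in proportion to $t$. For~(ii), either $\sqrt X\le\rho$ or $\omega(X,\rho)=\sqrt X$.

For~(iii), part~(ii) gives $\cE_R(t,C,0)\le\cE_R(t,C,\rho)+\rho$. If $L\le\sqrt{TR}$, then $\sqrt{K/L}\ge\rho_-$. Otherwise $KL/(tR)\ge\rho_-^2$, so the $\omega$ term is at least $\rho_-$. Hence $\cE_R(t,C,\rho)\ge\rho_-\ge\rho$.

For~(iv), treat the two branches of $\omega$ separately. Each has one increasing power of $L$, which crosses each of the two decreasing powers once. For $L\le t$, the sum is at least each crossing value, and at least the decreasing terms at $L=t$. Taking $L$ to be the larger crossing point, capped at $t$, matches this up to a constant. The four crossing values are those displayed in~\eqref{eq:closed}.
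\end{proof}

\section{Omitted Proofs of Section~\ref{sec:upper}}

\subsection{Preliminary Results}

There are at most $J$ epochs, and the last one may be cut short. A round $t$ of epoch $k\ge1$ satisfies $n_k/2<t\le2n_k$, so $n_k<2T$. It follows that $1/\gamma\le6T$, that $1\le\psi\le J$ on $\Delta_K$, and that $\kappa_1N\le1$. Since $\kappa\le1/4$ and $K\gamma\le1/4$, we also have $\beta K\le5/4$ and
\begin{equation}\label{eq:xlow}
x_t(a)\ge\tfrac12\theta_ty_t(a)+\gamma\ge\tfrac12\theta_t\,(y_t(a)+\gamma).
\end{equation}
Below, sums over $t$ run over the rounds of the epoch under consideration, and $\kappa(t)$ is the search rate in round $t$. Define
\[
\hat\ell_t(a)=\frac{\ell_t(a)\I_t(a)}{x_t(a)},\qquad Q_k(a)=\sum_t\frac1{x_t(a)},\qquad Y_t=\hat\ell_t^\top\big(x_t-(1-\kappa(t)-K\gamma)\theta_ty_t\big).
\]
Then $\gamma\|\hat\ell_t\|_1\le Y_t\le1$. Also $\E_tY_t\le\pi_t+\kappa(t)+K\gamma$, because $1-\theta_t\le\pi_t$. Apply~\eqref{eq:conc} with $\nu=\gamma$, and the Azuma--Hoeffding inequality. With probability at least $1-\delta/2$, for all epochs $k\ge1$ and all arms,
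\begin{equation}\label{eq:good}
\sum_t\hat\ell_t(a)\le\sum_t\bar\ell_t(a)+\gamma Q_k(a)+\frac\iota\gamma,\qquad\sum_tY_t\le\sum_t\big(\pi_t+\kappa(t)+K\gamma\big)+\sqrt{n\iota}.
\end{equation}
We work on the intersection of this event with that of Lemma~\ref{lem:ucb}. The rest of the argument is deterministic, so $C$, $\rho$ and $x^*$ may depend on the run.

Call a stage \emph{active} if the search is on during it, and put
\[
d_k=48\sqrt{K\iota/N_k}+6C/N_k .
\]
This sequence is decreasing, and $d_0>1$.

\begin{lemma}\label{lem:search}
In each epoch $k\ge1$, the following hold.
\begin{enumerate}
\item[(i)] $\sum_t\kappa(t)\le O(\iota R)+\sum_t\pi_t$.
\item[(ii)] Every active stage $j$ has $\kappa_jG(p_j)\le d_k$.
\item[(iii)] Suppose that the epoch is completed, and let $f$ be the function $f^{N_k}_t$ at its end. Then
\[
f(u)\le2G(u)+\rho+\sqrt{K/R}+d_k\qquad\text{for all }u\in\Delta_K.
\]
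If the reserve is empty, every minimizer $z$ of $f$ has $G(z)\le d_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For~(i), stage $1$ contributes at most $1$. A stage $j\ge2$ is active for one of two reasons. If $b_{j-1}>\sqrt{K/R}$, then $\kappa_jN<1152\,\iota R$, and these terms form a geometric series. Otherwise the reserve was empty after stage $j-1$. Then $\pi_t>1/3$ throughout that stage, so $\kappa_jN\le N/4$ is at most the sum of $\pi_t$ over it.

For the other parts, let $c=2C/N$, and let $f_j$ be $f^N_t$ at the start of stage $j$. Lemma~\ref{lem:ucb}(i) gives $f_j\ge G-c\ge-\rho-c$. Fix $u\in\Delta_K$ and put $W_j=f_j(u)+\rho+c\ge0$. First-order optimality of $p_j$ gives
\begin{equation}\label{eq:barrier}
f_j(p_j)+\frac{b_j}K\sum_a\frac{u(a)}{p_j(a)}\le f_j(u)+b_j .
\end{equation}
Hence $\frac1K\sum_au(a)/p_j(a)\le1+W_j/b_j$. A completed active stage has $N$ rounds with $x_t\ge\kappa_jp_j$. By Lemma~\ref{lem:ucb}(ii) and Jensen's inequality,
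\[
f_{j+1}(u)\le G(u)+c+\frac{b_j}4\sqrt{\frac1K\sum_a\frac{u(a)}{p_j(a)}}\le G(u)+c+\frac{b_j+W_j}4 .
\]
We claim that $W_j\le b_j+3c+2(G(u)+\rho)$ for every active stage. Note that $G(u)+\rho\ge0$. For $j=1$, the claim follows from $W_1\le2+c$ and $b_1\ge24$. If it holds for $j$, then
\[
W_{j+1}\le\tfrac12b_j+\tfrac{11}4c+\tfrac32(G(u)+\rho),
\]
and $b_j/2\le b_{j+1}$. This proves the claim, which can be rewritten as
\begin{equation}\label{eq:fj}
f_j(u)\le2G(u)+\rho+b_j+2c .
\end{equation}
Taking $u=x^\diamond$ in~\eqref{eq:barrier} and~\eqref{eq:fj} gives $G(p_j)\le2b_j+3c$. Since $2\kappa_jb_j\le b_J$ and $d_k=b_J+3c$, part~(ii) follows.

For~(iii), let $j$ be the last active stage. Then $f\le f_j$, and either $b_j\le\sqrt{K/R}$ or $j=J$. So~\eqref{eq:fj} gives the first claim. If the reserve is empty, then $j=J$, and $G(z)\le f(x^\diamond)+c\le b_J+3c$.
\end{proof}

Let $(z_k,\hat\rho_k)$ be the anchor and the estimated margin of epoch $k$. Lemma~\ref{lem:search}(iii) with $u=x^\diamond$ implies
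\begin{equation}\label{eq:rhohat}
\hat\rho_k\ge\rho_*/2-d_{k-1}.
\end{equation}
This is trivial for $k=1$, for $\rho_*=0$, and for the aided variant.

\subsection{Regret}

The function $P_t$ is the maximum of $0$ and of finitely many smooth convex functions, indexed by $(L,i)$. It is Lipschitz on $\Delta_K$, so $y_t$ and $w_t$ have full support. By optimality of $y_t$, there is a subgradient $h_t\in\partial P_t(y_t)$ such that $24\gamma h_t+\ln y_t-\ln w_t$ is a constant vector. Therefore
\begin{equation}\label{eq:prox}
24\gamma\,h_t^\top(y_t-x^*)\le D(x^*\|w_t)-D(x^*\|y_t).
\end{equation}
We define the \emph{charge} and the \emph{credit} of epoch $k$ as
\[
\Pi_k=\sum_t\Big(\frac{\pi_t}2+h_t^\top(x^*-y_t)\Big),\qquad\Phi_k=\frac{r_k}K\sum_ax^*(a)Q_k(a),
\]
where $r_k=\min\{1,R/n_k\}$. The credit is also defined for $k=0$, and $\Phi_0\le R$.

\begin{lemma}\label{lem:epoch}
For $k\ge1$, it holds that $\sum_t(\ell_t(a_t)-\bar\ell_t^\top x^*)\le O(\iota R)+24\Pi_k-\Phi_k$.
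\end{lemma}
\begin{proof}
Let $\tilde\ell_t(a)=\theta_t\hat\ell_t(a)-\beta/x_t(a)$. Since $-\gamma\tilde\ell_t(a)\le\beta\le1$, the inequality $e^x\le1+x+x^2$ gives
\[
\gamma\tilde\ell_t^\top(y_t-x^*)\le D(x^*\|y_t)-D(x^*\|w_{t+1})+\gamma^2\sum_ay_t(a)\tilde\ell_t(a)^2 .
\]
Adding~\eqref{eq:prox} and telescoping,
\[
\sum_t(\tilde\ell_t+24h_t)^\top(y_t-x^*)\le\frac{\ln K}\gamma+\gamma\sum_t\sum_ay_t(a)\tilde\ell_t(a)^2 .
\]
By~\eqref{eq:xlow}, $y_t(a)/x_t(a)\le2/\theta_t=2(1+\pi_t)$. Using also $\gamma\beta\le x_t(a)$ and $\hat\ell_t^\top x_t=\ell_t(a_t)$, we get
\[
\gamma\sum_ay_t(a)\tilde\ell_t(a)^2\le2Y_t+2\beta K(1+\pi_t),\qquad\tilde\ell_t^\top y_t\ge\ell_t(a_t)-Y_t-2\beta K(1+\pi_t).
\]
By~\eqref{eq:good} and $\beta-\gamma=r/K$, we have $\sum_t\tilde\ell_t^\top x^*\le\sum_t\bar\ell_t^\top x^*+\iota/\gamma-\Phi_k$. So the regret of the epoch is at most
\[
\frac{2\iota}\gamma+3\sum_tY_t+4\beta K\sum_t(1+\pi_t)+24\sum_th_t^\top(x^*-y_t)-\Phi_k .
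\]
Now apply the second bound in~\eqref{eq:good} and Lemma~\ref{lem:search}(i). The total coefficient of $\sum_t\pi_t$ is at most $3+3+5\le12$, so this sum is covered by $24\Pi_k$. The terms $\iota/\gamma$, $K\gamma n$, $\sqrt{n\iota}$ and $\beta Kn$ are all $O(\iota R)$.
\end{proof}

The next lemma is the central step. It shows that the charge of an epoch is covered by the previous credit, up to a term linear in the corruption.

\begin{lemma}\label{lem:charge}
Let $C^+=[C-C_0]^+$, and let $\underline\sigma_k=\min_L\sigma_L$ in epoch $k\ge1$. Then
\[
24\Pi_k\le\Phi_{k-1}+192J^2C^+/\underline\sigma_k .
\]
\end{lemma}
\begin{proof}
\emph{Reduction to single arms.} The vector $h_t$ is a convex combination of gradients of pieces of $P_t$ that attain the maximum at $y_t$. So $\pi_t+h_t^\top(x^*-y_t)$ is a convex combination of their tangents, evaluated at $x^*$. By concavity, $\psi(y_t)-\nabla\psi(y_t)^\top y_t\ge\psi(0)=1$. Since $g_i^\top x^*\le0$, the tangent of piece $(L,i)$ at $x^*$ is at most
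\[
\frac1{\sigma_L}\sum_ax^*(a)\left[U^L_{t,i}(a)-g_i(a)-\tau_L\Big(1+\frac1{K(y_t(a)+\gamma)}\Big)\right].
\]
We subtract $\pi_t/2$, which is at least $\tau_L\pi_t/(2\sigma_L)$. By the AM--GM inequality and~\eqref{eq:xlow},
\[
1+\frac{\pi_t}2+\frac1{K(y_t(a)+\gamma)}=\frac12+\frac1{2\theta_t}+\frac1{K(y_t(a)+\gamma)}\ge\frac12+\frac1{\sqrt{Kx_t(a)}} .
\]
The zero piece contributes a non-positive amount. Thus $\Pi_k\le\sum_ax^*(a)\sum_t\phi_t(a)$, where
\[
\phi_t(a)=\max_{L,i}\frac1{\sigma_L}\left[U^L_{t,i}(a)-g_i(a)-\frac{\tau_L}2-\frac{\tau_L}{\sqrt{Kx_t(a)}}\right]^+ .
\]
Fix $a$ and write $Q=Q_{k-1}(a)$. At most $J$ bins of the form $(2^{-l-1},2^{-l}]$ cover $[\gamma,1]$. Let $M_t$ count the earlier rounds $s$ of the epoch for which $x_s(a)$ lies in the same bin as $x_t(a)$. Each bin contributes one harmonic sum, so
\begin{equation}\label{eq:harm}
\sum_t\frac1{M_t+1}\le J^2 .
\end{equation}

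\emph{Scales $L\le M_t$.} Lemma~\ref{lem:ucb}(ii) with $q=x_t(a)/2$ gives
\[
U^L_{t,i}(a)-g_i(a)\le6\sqrt{\frac{2\iota}{x_t(a)L}}+\frac{2C}{M_t}.
\]
The first term is at most $\tau_L/\sqrt{Kx_t(a)}$, and $\tau_L/2\ge2C_0/M_t$. So the bracket in $\phi_t(a)$ is at most $2C^+/M_t\le4C^+/(M_t+1)$.

\emph{Scales $L\ge M_t+1$.} The previous epoch has $n/2$ rounds. By Markov's inequality, at least $n/4\ge L$ of them have $x_s(a)\ge n/(4Q)$. Lemma~\ref{lem:ucb}(ii) gives
\[
U^L_{t,i}(a)-g_i(a)\le\xi+\frac{8C}n,\qquad\text{where}\quad\xi=\frac{24\sqrt{\iota Q}}n .
\]
We have $\xi-\tau_L/4\le\xi^2/\tau_L$ and $\tau_L/4\ge8C_0/n$. So the bracket is at most $\xi^2/\tau_L+8C^+/(M_t+1)$.

Both branches of $\omega$ give $\tau_L\sigma_L\ge AKL/(nR)$. Also $\tau_L\sigma_L\ge\tau_L^2\ge AKL/n^2$. Together these say that $\tau_L\sigma_L\ge AKL/(n^2r_k)$. Hence
\[
\frac{\xi^2}{\tau_L\sigma_L}\le\frac{576\,\iota\,r_kQ}{AK(M_t+1)} .
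\]

\emph{Conclusion.} The two cases and~\eqref{eq:harm} give
\[
\sum_t\phi_t(a)\le J^2\left(\frac{576\,\iota\,r_kQ_{k-1}(a)}{AK}+\frac{8C^+}{\underline\sigma_k}\right).
\]
The lemma follows, since $24\cdot576\,\iota J^2\le A$ and $r_k\le r_{k-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Epoch $0$ costs at most $JK\le JR$. Sum Lemmas~\ref{lem:epoch} and~\ref{lem:charge} over $k\ge1$. The credits telescope, and
\begin{equation}\label{eq:total}
R_T\le O(\iota^2R)+192J^2C^+\sum_{k\ge1}\frac1{\underline\sigma_k}.
\end{equation}
By Lemma~\ref{lem:rate}(i) and~(ii), $\underline\sigma_k\ge\cE_R(n_k,C_0,0)\ge\cE_R(T,C_0,0)/2$. In the aided variant, also $\underline\sigma_k\ge\rho$. This proves the theorem if $C\le C_0$, if $\rho_*=0$, or if the learner is aided.

In the remaining case $\rho\ge2\sqrt{K/R}$, and it suffices to prove the additional bound $R_T=O(\iota^2R+\iota^3C/\rho)$. Let $k_1$ be the least $k$ with $d_{k-1}\le\rho/4$. Then $k_1\ge2$ and $d_{k_1-2}>\rho/4$, so
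\[
n_{k_1}=O\big(\iota^2K/\rho^2+\iota C/\rho\big)=O\big(\iota^2R+\iota C/\rho\big).
\]
The rounds before epoch $k_1$ cost at most $n_{k_1}$. We are done if that epoch is never reached. For $k\ge k_1$, inequality~\eqref{eq:rhohat} gives $\underline\sigma_k\ge\rho/4$.

All scales of epoch $k_1$ are at most $N_{k_1-1}$. By Lemma~\ref{lem:search}(iii) and monotonicity, $f^L_t(x^*)\le2\rho$ throughout that epoch, so $P_t(x^*)\le8$. The subgradient inequality gives $\Pi_{k_1}\le\sum_tP_t(x^*)\le8n_{k_1}$. Now sum Lemma~\ref{lem:epoch} over $k\ge k_1$, using Lemma~\ref{lem:charge} for $k>k_1$. This gives the additional bound. Taking the better of it and~\eqref{eq:total} completes the proof.
\end{proof}

\subsection{Violation}

\begin{proof}[Proof of Theorem~\ref{thm:violation}]
Let $\bar C=\max\{C,C_0\}$. In epoch $0$ we have $v_t\le1\le\sqrt{JK/t}$, which suffices. For $k\ge1$, put
\[
E_k=\cE_R(n_k,\bar C,\rho_*),\qquad\alpha_k=[G(z_k)+\hat\rho_k]^+ .
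\]
By Lemma~\ref{lem:rate}(i), $E_k\le2E_{k+1}$ and $d_{k-1}=O(\iota E_k)$.

\emph{The corrected proposal.} For every scale $L$, Lemma~\ref{lem:ucb}(i) and the definition of $\pi_t$ give
\[
G(y_t)\le2C/L+J\tau_L+\pi_t(\hat\rho_k+\tau_L).
\]
Since $G$ is convex and $\theta_t\pi_t=1-\theta_t$,
\begin{equation}\label{eq:allscales}
G(\tilde y_t)\le2C/L+J\tau_L+(1-\theta_t)\alpha_k .
\end{equation}
This holds for all scales, so the analysis may choose $L$ knowing $C$.

Assume $E_k<1$, and let $L^\circ$ attain the minimum that defines $E_k$. Then $K<L^\circ\le n_k$. The largest scale $L\le L^\circ$ satisfies $L\ge L^\circ/(2J)$. By~\eqref{eq:rhohat}, either $\hat\rho_k\ge\rho_*/4$ or $\rho_*<4d_{k-1}$. In both cases, using Lemma~\ref{lem:rate}(ii) in the second,
\[
\omega(X,\hat\rho_k)\le4\,\omega(X,\rho_*)+4d_{k-1}\qquad\text{for all }X>0 .
\]
Thus $2C/L+J\tau_L=O(JA(JE_k+d_{k-1}))=O(\iota^5E_k)$.

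Set $\Theta_k=c_1\iota^5E_k$ for a large enough absolute constant $c_1$. Then $\Theta_k\ge d_{k-1}$, and~\eqref{eq:allscales} yields
\begin{equation}\label{eq:tilde}
G(\tilde y_t)\le\Theta_k+(1-\theta_t)\alpha_k .
\end{equation}
If $E_k\ge1$, this holds trivially because $G\le1$.

\emph{The anchor.} We show by induction that $\alpha_k\le4\Theta_k$. In the aided variant $\alpha_k=0$. Otherwise $\alpha_1\le1\le\Theta_1$, and there are three cases for epoch $k+1$.
\begin{itemize}
\item If $\hat\rho_{k+1}>0$, then $\alpha_{k+1}\le2C/N_k\le d_k$ by Lemma~\ref{lem:ucb}(i).
\item If $\hat\rho_{k+1}=0$ and the reserve is empty, then $\alpha_{k+1}\le d_k$ by Lemma~\ref{lem:search}(iii).
\item Otherwise $z_{k+1}=\tilde y_t$ for a round with $1-\theta_t\le1/4$. By~\eqref{eq:tilde}, $\alpha_{k+1}\le\Theta_k+\alpha_k/4$.
\end{itemize}
In each case $\alpha_{k+1}\le2\Theta_k\le4\Theta_{k+1}$.

\emph{The played strategy.} By convexity, \eqref{eq:tilde} and Lemma~\ref{lem:search}(ii),
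\[
v_t\le5\Theta_k+d_k+K\gamma=O(\iota^5E_k).
\]
Finally, $t\le2n_k$ gives $E_k\le2\cE_R(t,\bar C,\rho_*)$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:lower}}

\subsection{Preliminary Results}

Constraint values are independent and $\{-1,1\}$-valued, so we specify only their means. The KL divergence between two such variables with means $p$ and $q$ is at most their $\chi^2$ divergence, $(p-q)^2/(1-q^2)$. By the chain rule, the divergence between two runs is the expected sum of these quantities over the pulls. Pinsker's inequality bounds the total variation by $\sqrt{\mathrm{KL}/2}$.

Both constructions use $T_0=\lfloor T/2\rfloor$, a gap $\eta$, and an interval $W=\{T_0+1,\dots,T_0+H\}$ with $H\le T/4$. Arm $1$ is feasible and always has loss $1/2$. A \emph{comeback arm} has loss $1/2+\eta$ up to round $T_0$, loss $0$ in $W$, and loss $1/2$ afterwards. Any other arm always has loss $1$. We write $\bar x=\frac1H\sum_{t\in W}x_t$, and we use three facts.
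\begin{enumerate}
\item[(a)] The \emph{flat version} of an instance gives the comeback arms loss $1/2$ in $W$. Arm $1$ is then best in every round. Regret at most $R$ on the flat version implies that, in expectation, the first $T_0$ rounds contain at most $R/\eta$ pulls of comeback arms and at most $2R$ pulls of arms with loss $1$. The same holds on every instance that agrees with it up to round $T_0$.
\item[(b)] Suppose that some comeback arm is feasible, and let $S$ be the mass of $\bar x$ outside the comeback arms. Comparing with that arm gives $\E[R_T]\ge\frac H2\E[S]-\frac{\eta T}2$.
\item[(c)] By convexity, $\max_{t\in W}\E[v_t]\ge\frac1H\sum_{t\in W}\E[v_t]\ge\E\,[G(\bar x)]^+$.
\end{enumerate}

\subsection{The Trade-Off}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Replace $\epsilon$ by $\epsilon+\sqrt{K/T}+C/T$. We must show that $\cE_R(T,C,\rho)=O(\epsilon)$. If $\epsilon>1/32$, the choice $L=T$ gives $\cE_R\le\epsilon+1\le33\epsilon$. So assume $\epsilon\le1/32$, and set
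\[
\mu=32\epsilon,\qquad M=\frac{K-1}{8\mu^2},\qquad s=\frac{8\epsilon}{16\epsilon+\rho},\qquad H=\lfloor M\rfloor+\lfloor C/\mu\rfloor,\qquad\eta=\frac{sH}{4T}.
\]
Then $M+C/\mu\le T/4$. We claim that
\begin{equation}\label{eq:claim}
R\ge\frac{sM(M+C/\mu)}{8T}.
\end{equation}
If $M+C/\mu<4$, the right-hand side is below $1$. Otherwise $H\ge(M+C/\mu)/2$, and it suffices to prove $R\ge\eta M$. Suppose instead that $R<\eta M$.

Arm $1$ has constraint mean $-\rho$. Arms $2,\dots,K$ are comeback arms with constraint mean $\mu$. For each $j\ge2$, we modify this base instance in two ways.
\begin{itemize}
\item In $\cI_j$, arm $j$ has mean $0$ in every round. There is no corruption.
\item In $\cI_j'$, arm $j$ has mean $0$ only in the last $\lfloor C/\mu\rfloor$ rounds of $W$. The corruption is at most $C$.
\end{itemize}
All these instances have margin $\rho$, attained by arm $1$.

Every $\cI_j'$ agrees with the base instance up to round $T_0+\lfloor M\rfloor$. By~(a), the expected number of pulls of comeback arms in those rounds is at most $2M$. Choose $j$ whose expected number is at most $2M/(K-1)=1/(4\mu^2)$. The instances $\cI_j'$ and $\cI_j$ agree on the rest of $W$. So the divergence of $\cI_j'$ from $\cI_j$, up to the end of $W$, is at most $1/4$, and the total variation is below $3/8$.

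In $\cI_j'$, every comeback arm has average constraint at least $\mu/2=16\epsilon$. Hence
\[
G(\bar x)\ge16\epsilon-(16\epsilon+\rho)\,\bar x(1).
\]
By~(c) and Markov's inequality, $G(\bar x)\le8\epsilon$ with probability at least $7/8$. On this event $\bar x(1)\ge s$. Therefore $\bar x(1)\ge s$ has probability at least $1/2$ in $\cI_j$, where arm $j$ is feasible. By~(b),
\[
R\ge\frac{sH}4-\frac{sH}8=\frac{\eta T}2\ge\eta M,
\]
a contradiction. This proves~\eqref{eq:claim}.

Now take $L=\min\{T,K/\epsilon^2+C/\epsilon\}$. Then $\sqrt{K/L}\le\epsilon$ and $C/L\le\epsilon$. By~\eqref{eq:claim},
\[
X:=\frac{KL}{TR}=O\big(\epsilon(\rho+\epsilon)\big).
\]
If $\rho\le\epsilon$, then $\sqrt X=O(\epsilon)$. Otherwise $X/\rho=O(\epsilon)$. In both cases $\cE_R(T,C,\rho)=O(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:balanced}]
Let $B^*=T^{3/5}+C^{1/4}\sqrt T$, and note that $\sqrt{KT}+C=o(B^*)$. By~\eqref{eq:closed}, $T\cE_{B^*}(T,C,0)\asymp B^*$.

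For the upper bound, run Algorithm~\ref{alg} with $R=B^*$, $C_0=C$ and $\delta=1/T$, and recall that $t\,\cE_R$ is non-decreasing in $t$.

For the lower bound, suppose that a learner attains some $B\le B^*$. Theorem~\ref{thm:lower} with $R=B^*$, $\rho=0$ and $\epsilon=2B/T$ gives $2B+o(B^*)=\Omega(B^*)$.
\end{proof}

\subsection{The Window}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Set
\[
\xi=\rho/\Lambda^2,\qquad\zeta=\Lambda^2\rho,\qquad H=\lceil1152\,\xi^2RT\rceil,\qquad\eta=\frac H{8T}.
\]
The assumptions give $\xi^4RT\ge\Lambda^4$, $\xi^2T\ge1$, $\xi^2R\le\Lambda^{-10}$ and $\zeta^2R\le\Lambda^{-2}$. In particular,
\[
16R\le H\le1153\,\xi^2RT\le T/\Lambda^3,\qquad\sqrt{K/H}\le2\xi/\Lambda^2 .
\]
Arm $2$ is a comeback arm, and arms $3$ and $4$ have loss $1$. The uncorrupted instance $\cI$ has constraint means $(0,0,-\rho,-\rho)$. We define three instances that differ from $\cI$ only outside $W$.
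\begin{itemize}
\item In $\cI_2$, arm $2$ has mean $\xi$ outside $W$. The corruption is at most $\xi H$.
\item In $\cI_j$ for $j\in\{3,4\}$, arm $j$ has mean $\zeta$ outside $W$. The corruption is at most $2\zeta H$.
\end{itemize}
All have margin $\rho$. By~(a), the divergence of $\cI$ from $\cI_2$, up to the end of $W$, is at most $2\xi^2R/\eta\le1/72$. Its divergence from $\cI_3$ or $\cI_4$ is at most $16\zeta^2R\le1/72$. So all three total variations are at most $1/12$.

In $\cI$, fact~(b) gives $\E[1-\bar x(2)]\le(2R+\eta T)/H\le1/4$. Hence $\bar x(2)\ge1/2$ with probability at least $1/2$. On this event, let $q=\max\{\bar x(3),\bar x(4)\}$.
\begin{itemize}
\item If $q\le\xi/(16\rho)$, the constraints of $\cI_2$ give $G(\bar x)\ge\xi/4-2\rho q\ge\xi/8$.
\item Otherwise, let $j\in\{3,4\}$ attain $q$. The constraints of $\cI_j$ give $G(\bar x)\ge q(3\zeta/4-2\rho)\ge q\zeta/2\ge\rho/32$.
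\end{itemize}
One of these three outcomes has probability at least $1/6$ in $\cI$, and hence at least $1/12$ in the corresponding instance. By~(c), some $t\in W$ has $\E[v_t]\ge\xi/96$ in $\cI_2$, or $\E[v_t]\ge\rho/384$ in $\cI_3$ or $\cI_4$.

On the other hand, taking $L=\Lambda H$ and $L=\Lambda^3H$ in Definition~\ref{def:rate} gives, respectively,
\[
\cE_R(T,\xi H,\rho)=O\Big(\frac\xi\Lambda+\frac{\Lambda\xi^2}\rho\Big)=O\Big(\frac\xi\Lambda\Big),\qquad
\cE_R(T,2\zeta H,\rho)=O\Big(\frac\zeta{\Lambda^3}+\frac{\Lambda^3\xi^2}\rho\Big)=O\Big(\frac\rho\Lambda\Big).
\]
Since $\cE_R$ is non-decreasing in $C$, the violation exceeds $\cE_R$ by a factor $\Omega(\Lambda)$ in either case.
\end{proof}

\end{document}
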